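\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Noncoercive Accretive Equilibrium Problems\\[4pt]
\large Existence and a Denjoy--Wolff Theorem without Compactness Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Existence theorems for noncoercive equilibrium problems in infinite dimensions combine a recession condition with a compactness condition, which prevents normalized approximate solutions from tending weakly to zero. We prove that every separable reflexive Banach space of dimension at least three has an equivalent norm in which this compactness is automatic for every nonzero $m$-accretive operator. If the space is superreflexive, a residual set of norms has this property. For these norms, the recession condition alone is necessary and sufficient for the solution set to be nonempty and bounded.

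As an application, we obtain a Denjoy--Wolff theorem: if a nonexpansive self-map $T$ of the space has no fixed point, then $\|T^nx\|\to\infty$ and $T^nx/\|T^nx\|$ converges in norm to a vector independent of $x$. This is false for the Hilbert norm. Among separable spaces of dimension at least three, the existence of a norm for which it is true characterizes reflexivity.
\end{abstract}

\section{Introduction}

Given a nonempty set $K$ in a real Banach space $X$ and a bifunction $\psi:K\times K\to\R$, the equilibrium problem of Blum and Oettli \cite{BO} is
\[
(EP)\qquad \text{find } \bar x\in K \text{ with } \psi(\bar x,y)\ge 0 \text{ for every } y\in K .
\]
We write $S(\psi,K)$ for its solution set. When $K$ is unbounded, one usually takes approximate solutions $x_n$ and, if they are unbounded, passes to a limit in $x_n/\|x_n\|$. A recession condition says that no nonzero vector can be such a limit. In finite dimensions this ends the argument. In infinite dimensions the limit is only a weak one and may be zero. For this reason the theorems in \cite{AGT,BBGT,FB,MM} carry an additional compactness condition. A recent result of this kind is due to Fakhar, Hajisharifi and Soltani. We state it for the weak topology $\sigma$; the notation is recalled in Section~\ref{s:prel}.

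\begin{theorem}[{\cite[Theorem 2]{FHS}}]\label{t:FHS}
Let $X$ be reflexive, let $K$ be weakly closed and put $K_n=\{x\in K:\|x\|\le n\}$. Suppose that the sets $S(\psi,K_n)$ are nonempty and weakly closed, that $R^E_\sigma\subseteq\{0\}$, and that the following holds.
\begin{itemize}
\item[$(K_\sigma)$] Every unbounded sequence $x_n\in S(\psi,K_n)$ admits a subsequence $(x_{n_k})$ and points $w_k\in K$, with $\psi(w_k,\cdot)\ge\psi(x_{n_k},\cdot)$ on $K_{n_k}$, such that $w_k/\|w_k\|$ has a nonzero weak limit in $K^\infty_\sigma$.
\end{itemize}
Then $(EP)$ is solvable and $(S(\psi,K))^\infty_\sigma=\{0\}$.
\end{theorem}

Condition $(K_\sigma)$ concerns the unknown solutions rather than the data, and it is automatic in finite dimensions. We ask whether such compactness can be automatic, for a whole class of problems, in an infinite dimensional space. For convex minimization it cannot (Example~\ref{e:neg}). We consider the accretive problems
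\[
\psi(x,y)=\ip{Ax}{J(y-x)},\qquad K=X,
\]
where $J$ is the duality map, and more generally the inclusions $0\in Ax$ with $A$ an $m$-accretive operator, possibly multivalued and discontinuous. This class contains the fixed point problem of every nonexpansive map $T:X\to X$, and it depends on the norm. For the Hilbert norm it is the class of maximal monotone inclusions, and the answer is again negative.

We show that the Hilbert norm is exceptional. Every separable reflexive space of dimension at least three has an equivalent norm with the following three properties. In a separable superreflexive space of dimension at least three, such as $\R^3$, $\ell_2$ or $L_p[0,1]$ with $1<p<\infty$, they hold for a residual set of norms.
\begin{itemize}
\item[(A)] For each nonzero $m$-accretive $A$, if approximate solutions $x_n$ of $0\in Ax$ tend to infinity, then $(x_n/\|x_n\|)$ is relatively compact \emph{in norm}, and its cluster points lie on one line determined by $A$.
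\item[(B)] The solution set is nonempty and bounded if and only if the recession condition holds.
\item[(C)] For each nonexpansive $T:X\to X$ without fixed points there is a unit vector $d$ such that $\|T^nx\|\to\infty$ and $T^nx/\|T^nx\|\to d$ in norm for all $x$.
\end{itemize}
No norm on a nonreflexive space has property (C).

Property (C) is the analogue for normed spaces of the Denjoy--Wolff theorem. When $\inf_x\|x-Tx\|>0$, orbits escape at linear speed, and their direction is found by the theorems of Pazy \cite{Pa}, Kohlberg and Neyman \cite{KN} and Reich \cite{Re}. The difficulty lies in the case $\inf_x\|x-Tx\|=0$. Bauschke, Douglas and Moursi \cite{BDM} called the convergence of $T^nx/\|T^nx\|$ cosmic convergence and conjectured it in Euclidean spaces. Ryu \cite{Ry} disproved the conjecture, and showed that in $\ell_2$ the normalized iterates may tend weakly to zero. By an example of Edelstein \cite{Ed}, even $\|T^nx\|\to\infty$ fails in $\ell_2$. The positive results known to us give weaker information through linear or metric functionals \cite{GK,Li1}. We know of no earlier space of dimension greater than one for which (C) has been proved.

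Concerning (B), criteria for nonempty and bounded fixed point sets are studied by Lins \cite{Li2}. Ray \cite{Ra} proved that in Hilbert space no unbounded closed convex set has the fixed point property, while Jap\'on and Laguna-Ricart \cite{JL} recently found a Banach space containing such a set. The idea of choosing a norm so that few contractions survive is also older than this paper: see \cite{BG} for linear projections, and \cite{c0} for nonexpansive maps of bounded subsets of $c_0$.

Section~\ref{s:prel} collects notation and known facts. In Section~\ref{s:norm} we construct the norms. Section~\ref{s:ex} contains the main results (A) and (B), with examples that mark their limits. In Section~\ref{s:app} we apply them to prove (C) and the characterization of reflexivity.

\section{Preliminaries}\label{s:prel}

We write $\ip{x}{f}=f(x)$ for $x\in X$ and $f\in X^*$, and $\wto$ for weak convergence. The asymptotic cone $K^\infty_\sigma$ consists of the weak limits of sequences $x_n/t_n$ with $x_n\in K$ and $t_n\to+\infty$. For a proper function $g:X\to\R\cup\{+\infty\}$, the generalized asymptotic function of \cite{FHS} is given by
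\[
g^{\sigma g}(d)=\inf\{\liminf_n g(t_nd_n):\ t_n\to+\infty,\ d_n\wto d\},
\]
and $g^{\sigma g}(0)=\inf g$; see \cite[Section 3]{FHS}. The set $R^E_\sigma$ consists of those $d\in K^\infty_\sigma$ for which $(-\psi(\cdot,y))^{\sigma g}(d)\le0$ for all $y\in K$.

For a G\^ateaux smooth norm $N$ and $x\ne0$, put
\[
\Delta_N(x,v)=N(x+v)-N(x)-\ip{v}{N'(x)} .
\]
Then $0\le\Delta_N(x,v)\le2N(v)$, the function $\Delta_N(x,\cdot)$ is $2$-Lipschitz for $N$, and $\Delta_N(tx,tv)=t\Delta_N(x,v)$ for $t>0$. For the norm $\|\cdot\|$ of $X$ we write $\Delta$ and $j$ in place of $\Delta_N$ and $N'$, and we set $Jx=\|x\|j(x)$ and $J0=0$. The norm is said to
\begin{itemize}
\item be \emph{uniformly G\^ateaux smooth} (UG) if it is smooth and, for each $v$, $\Delta(x,tv)=o(t)$ as $t\to0$ uniformly over unit vectors $x$. It is \emph{uniformly smooth} if this is also uniform over unit vectors $v$;
\item have the \emph{Kadec--Klee property} (KK) if $x_n\wto x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$;
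\item have the \emph{Opial property} if $\liminf_n(\|w_n+v\|-\|w_n\|)>0$ whenever $w_n\wto0$ and $v\ne0$, and the \emph{weak Opial property} if this holds with $\ge$ in place of $>$.
\end{itemize}
For background on renorming, see \cite{DGZ}.

\begin{lemma}\label{l:UG}
Let the norm be UG and let $\delta>0$.
\begin{itemize}
\item[(i)] $\Delta(x,tv)=o(t)$ uniformly for $\|x\|\ge\delta$ and $v$ in a compact set. For fixed $v$, $\Delta(x,v)\to0$ as $\|x\|\to\infty$.
\item[(ii)] For fixed $v$, the functions $\ip{v}{j(\cdot)}$ and $\Delta(\cdot,v)$ are uniformly continuous on $\{\|x\|\ge\delta\}$.
\item[(iii)] If $\|e_n\|\to1$ and $\liminf_n\|e_n+tv\|\ge1$ for all $t\in\R$, then $\ip{v}{j(e_n)}\to0$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) follows from the homogeneity and the Lipschitz property of $\Delta$. By (i), $\ip{v}{j(x)}$ is a uniform limit on $\{\|x\|\ge\delta\}$ of the Lipschitz functions $(\|x+tv\|-\|x\|)/t$, which gives (ii). For (iii), write $\|e_n+tv\|-\|e_n\|=t\ip{v}{j(e_n)}+\Delta(e_n,tv)$, let $n\to\infty$, and then let $t\to0$ from both sides.
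\end{proof}

Suppose that $X$ is reflexive, smooth, strictly convex and KK, and let $D\subseteq X$ be nonempty, closed and convex. Each $z\in X$ has a unique nearest point $P_Dz\in D$, and every minimizing sequence for the distance from $z$ to $D$ converges to $P_Dz$ in norm. Moreover, for $a\in D$,
\begin{equation}\label{proj}
a=P_Dz\iff \ip{c-a}{J(z-a)}\le0\ \text{ for all } c\in D .
\end{equation}

An operator $A:X\rightrightarrows X$ on a smooth space is \emph{accretive} if $\ip{a-b}{J(x-y)}\ge0$ whenever $a\in Ax$ and $b\in Ay$. It is \emph{$m$-accretive} if, in addition, $I+\lambda A$ is onto for all $\lambda>0$. The resolvents $G_\lambda=(I+\lambda A)^{-1}$ are then nonexpansive self-maps of $X$, their fixed points are the zeros of $A$, and
\[
G_\lambda(x+\lambda a)=x\quad(a\in Ax),\qquad \ran(I-G_\lambda)=\lambda\ran A .
\]
If $T:X\to X$ is nonexpansive, then $I-T$ is $m$-accretive. We call $(x_n)$ an \emph{approximate solution sequence} for $A$ if there are $a_n\in Ax_n$ with $\|a_n\|\to0$. In that case $\|G_1x_n-x_n\|\le\|a_n\|\to0$.

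We use two standard facts.
\begin{itemize}
\item[(D1)] If the norm is uniformly convex or has the Opial property, then the weak limit of a weakly convergent approximate solution sequence is a zero of $A$. This is the demiclosedness principle \cite{Br,Op} for $G_1$.
\item[(D2)] If the norm is uniformly convex, there is a function $\omega$, with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, with the following property. If $H:X\to X$ is nonexpansive, $\|u_n\|\le1$, $u_n\wto u$ and $\limsup_n\|Hu_n-u_n\|<\varepsilon$, then $\|Hu-u\|\le\omega(\varepsilon)$. This follows from \cite[Theorem 2.1]{Bk} and Mazur's theorem.
\end{itemize}
The next result is due to Reich \cite{Re}; see also \cite{KN}. We include its short proof.

\begin{proposition}\label{p:Reich}
Let $X$ be reflexive, UG, strictly convex and KK, and let $A$ be $m$-accretive. Then $D=\overline{\ran A}$ is convex and, for each $z\in X$,
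\[
\lim_{\lambda\to\infty}G_\lambda(\lambda z)/\lambda=z-P_Dz\quad\text{in norm}.
\]
\end{proposition}
\begin{proof}
Replacing $A$ by $A-z$, we may take $z=0$. Put $\mu=\dist(0,D)$, $y_\lambda=G_\lambda0$ and $a_\lambda=-y_\lambda/\lambda\in Ay_\lambda$. For $a\in Ax$ we have $\|y_\lambda-x\|\le\|x+\lambda a\|$, so $\limsup_\lambda\|a_\lambda\|\le\|a\|$. Hence $\|a_\lambda\|\to\mu$. If $\mu>0$, accretivity gives
\[
\ip{a}{j(y_\lambda-x)}\le\ip{a_\lambda}{j(y_\lambda-x)}\to-\mu .
\]
By Lemma~\ref{l:UG}(ii), $\ip{a}{j(y_\lambda-x)-j(y_\lambda)}\to0$. So a weak cluster point of $j(y_\lambda)$ has norm at most one and is at most $-\mu$ on $D$. Therefore $\dist(0,\overline{\rm co}\,D)=\mu$, and this is trivial if $\mu=0$. As $z$ was arbitrary, $D$ is convex. Finally, $(a_\lambda)$ minimizes the norm on $D$, so $a_\lambda\to P_D0$.
\end{proof}

\section{A Class of Equivalent Norms}\label{s:norm}

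In this section $X$ is separable and reflexive. Fix a countable dense set $F\subseteq X^*\setminus\{0\}$ and finite dimensional subspaces $V_1\subseteq V_2\subseteq\cdots$ whose union $V$ is dense in $X$. Then $V\cap\ker f$ is dense in $\ker f$ for each $f\in F$. For $f\in F$ and $m\in\N$, put
\begin{align*}
\Sigma_{f,m}&=\{x\in\ker f:\ 1/m\le\|x\|\le m\},\\
V_{f,m}&=\{v\in V_m\cap\ker f:\ \|v\|\le m\},\\
W_{f,m}&=\{w\in X:\ |f(w)|\ge1/m,\ \|w\|\le m\}.
\end{align*}

\begin{definition}
A UG norm $N$ on $X$ is \emph{ridged} if for all $f\in F$ and $m\in\N$ there is $r>0$ such that
\begin{equation}\label{ridge}
\sup_{x\in\Sigma_{f,m},\ v\in V_{f,m}}\Delta_N(x,rv)\ <\ \inf_{x\in\Sigma_{f,m},\ w\in W_{f,m}}\Delta_N(x,rw).
\end{equation}
It is \emph{admissible} if it is ridged, strictly convex and KK, and it either has the Opial property or is uniformly convex.
\end{definition}

Thus, at points of $\ker f$ and at a suitable scale, the unit sphere bends more across $\ker f$ than along it. Since \eqref{ridge} is required for every $m$, it does not matter which equivalent norm is used to define the three sets. Lemma~\ref{l:UG}(ii) gives at once the form in which we shall use the definition.

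\begin{lemma}\label{l:use}
Let the norm of $X$ be ridged, and let $f\in F$, $v\in V\cap\ker f$ and $w\notin\ker f$. There is $r>0$ such that
\[
\limsup_n\Delta(x_n,rv)<\liminf_n\Delta(y_n,rw)
\]
for all sequences with $\|x_n\|\to1$, $\|y_n\|\to1$, $f(x_n)\to0$ and $f(y_n)\to0$.
\end{lemma}

Ridged norms are obtained by an arbitrarily small perturbation.

\begin{proposition}\label{p:pert}
Let $|\cdot|$ be an equivalent UG norm on $X$ and let $\varepsilon>0$. There is a strictly convex ridged norm $N$ with $|\cdot|\le N\le(1+\varepsilon)|\cdot|$. If $|\cdot|$ is KK, uniformly convex or uniformly smooth, then so is $N$. If $|\cdot|$ has the weak Opial property, then $N$ has the Opial property.
\end{proposition}
\begin{proof}
Let $(f_k)$ list each functional $f/|f|$, $f\in F$, infinitely often. Choose $\gamma_k>0$ with $\sum_k\gamma_k\le\varepsilon/2$ and $\sum_{i>k}\gamma_i=o(\gamma_k)$. We define $N_0=|\cdot|$ and
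\[
N_k=N_{k-1}+\gamma_kq_k,\qquad q_k(x)=\sqrt{f_k(x)^2+r_k^2|x|^2},\qquad N=\lim_kN_k .
\]
For any $r_k\in(0,1]$, the norm $q_k$ is UG, it is uniformly smooth if $|\cdot|$ is, and $q_k\le2|\cdot|$. By Lemma~\ref{l:UG}(i), we can choose $r_k\in(0,1/k]$ inductively so that
\begin{equation}\label{rk}
\Delta_{N_{k-1}}(x,r_kv)\le\gamma_kr_k/k\qquad\text{if } |x|\ge1/k,\ v\in V_k,\ |v|\le k .
\end{equation}
Clearly $|\cdot|\le N\le(1+\varepsilon)|\cdot|$. Since $0\le\Delta_{q_k}(x,v)\le4|v|$, the norm $N$ is smooth, with $\Delta_N=\Delta_{N_0}+\sum_k\gamma_k\Delta_{q_k}$. For the same reason it is UG, and uniformly smooth if $|\cdot|$ is.

\emph{The norm $N$ is ridged.} If $0\ne x\in\ker f_k$, then $q_k(x)=r_k|x|$, the derivative $q_k'(x)$ has norm $r_k$, and $q_k(x+r_kw)=r_k\sqrt{f_k(w)^2+|x+r_kw|^2}$. Hence, for every $w\in X$,
\begin{equation}\label{qk}
\Big|\frac{\Delta_{q_k}(x,r_kw)}{r_k}-\Big(\sqrt{f_k(w)^2+|x|^2}-|x|\Big)\Big|\le2r_k|w| .
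\end{equation}
Fix $f$ and $m$, and define the sets in \eqref{ridge} by means of $|\cdot|$. Let $k\ge m$ satisfy $f_k=f/|f|$. For $x\in\Sigma_{f,m}$, $v\in V_{f,m}$ and $w\in W_{f,m}$, we obtain from \eqref{rk} and \eqref{qk}
\begin{align*}
\frac{\Delta_N(x,r_kv)}{\gamma_kr_k}&\le\frac1k+2mr_k+\frac{4m}{\gamma_k}\sum_{i>k}\gamma_i,\\
\frac{\Delta_N(x,r_kw)}{\gamma_kr_k}&\ge\frac{\Delta_{q_k}(x,r_kw)}{r_k}\ge\sqrt{(m|f|)^{-2}+m^2}-m-2mr_k .
\end{align*}
As $k\to\infty$, the first bound tends to zero and the second has a positive limit. So \eqref{ridge} holds with $r=r_k$ for a large such $k$.

\emph{Convexity.} If $N(x+y)=N(x)+N(y)$ with $x,y\ne0$, the same equality holds for each $q_k$. Then the plane vectors $(f_k(x),r_k|x|)$ and $(f_k(y),r_k|y|)$ are proportional for all $k$, and so $x/|x|=y/|y|$. Thus $N$ is strictly convex. Uniform convexity and KK both persist when a continuous seminorm is added to a norm.

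\emph{The Opial property.} Let $w_n\wto0$ and $v\ne0$. Along any subsequence with $|w_n|\to\alpha$ and $|w_n+v|\to\beta$, the weak Opial property gives $\beta\ge\alpha$. Therefore
\[
N(w_n+v)-N(w_n)\to\beta-\alpha+\sum_k\gamma_k\Big(\sqrt{f_k(v)^2+r_k^2\beta^2}-r_k\alpha\Big)>0 .\qedhere
\]
\end{proof}

We also need a norm to start from. The first step below is van Dulst's renorming \cite{vD}, and the other two are standard.

\begin{lemma}\label{l:base}
The space $X$ has an equivalent norm that is UG and KK and has the weak Opial property.
\end{lemma}
\begin{proof}
Embed $X$ in $C[0,1]$, and let $E_0=I,E_1,E_2,\dots$ be the tail projections of a Schauder basis of $C[0,1]$. They are contractions for the equivalent norm $\|z\|_0=\sup_k\|E_kz\|_\infty$. If $w_n\wto0$, then $w_n-E_kw_n\to0$ for each $k$, so
\[
\liminf_n(\|w_n+v\|_0-\|w_n\|_0)\ge-\|E_kv\|_0 .
\]
Letting $k\to\infty$ shows that $\|\cdot\|_0$ has the weak Opial property. By Fatou's lemma, so has $\|z\|_1=\sum_{k\ge0}2^{-k}\|E_kz\|_0$.

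Suppose that $x_n\wto x$ and $\|x_n\|_1\to\|x\|_1$. Each summand is weakly lower semicontinuous, so $\|E_kx_n\|_0\to\|E_kx\|_0$ for all $k$. Thus $\limsup_n\|x_n-x\|_0\le2\|E_kx\|_0$ for all $k$, and $\|\cdot\|_1$ is KK.

Take a compact operator $U:\ell_2\to X$ with dense range, and define an equivalent norm on $X$ by
\[
|x|^2=\min_{h\in\ell_2}\big(\|x-Uh\|_1^2+\|h\|_2^2\big).
\]
The parallelogram law gives $|x+tUh|^2+|x-tUh|^2\le2|x|^2+2t^2\|h\|_2^2$. As $U$ has dense range, $|\cdot|$ is UG.

Let $x_n\wto x$, and let $h_n$ attain the minimum for $x_n$. To check the remaining two properties we may pass to a subsequence with $h_n\wto h$, so that $Uh_n\to Uh$. Then
\[
|x_n|\ge\|x_n-Uh_n\|_1\ge\|x_n-x\|_1-o(1)\ge|x_n-x|-o(1),
\]
which is the weak Opial property. Suppose also that $|x_n|\to|x|$. Since $|x|^2\le\|x-Uh\|_1^2+\|h\|_2^2$, weak lower semicontinuity of both terms forces $\|x_n-Uh_n\|_1\to\|x-Uh\|_1$. Hence $x_n\to x$.
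\end{proof}

Let $\mathcal N$ be the set of equivalent norms on $X$, with the topology of uniform convergence on bounded sets. It is a Baire space.

\begin{theorem}\label{t:norm}
Every separable reflexive space $X$ has an equivalent admissible norm. If $X$ is superreflexive, the admissible norms form a residual subset of $\mathcal N$.
\end{theorem}
\begin{proof}
For the first assertion, apply Proposition~\ref{p:pert} to the norm of Lemma~\ref{l:base}.

Let $X$ be superreflexive. The set $\mathcal U$ of norms that are both uniformly convex and uniformly smooth is residual in $\mathcal N$; see \cite{FZZ} and \cite[Section II.4]{DGZ}. Define the sets in \eqref{ridge} by one fixed norm, and let $\mathcal O_{f,m}$ consist of those $N\in\mathcal U$ that satisfy \eqref{ridge} for some $r$. By Proposition~\ref{p:pert}, $\mathcal O_{f,m}$ is dense in $\mathcal U$.

Let $N_i\to N$ in $\mathcal U$. For fixed $t>0$, uniformly for $x\in\Sigma_{f,m}$ and $\|v\|\le1$,
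\[
\ip{v}{N_i'(x)}\le\frac{N_i(x+tv)-N_i(x)}{t}=\ip{v}{N'(x)}+\frac{\Delta_N(x,tv)}{t}+o(1).
\]
Since $N$ is uniformly smooth, $N_i'\to N'$ uniformly on $\Sigma_{f,m}$. Consequently $\Delta_{N_i}(x,v)\to\Delta_N(x,v)$ uniformly for $x\in\Sigma_{f,m}$ and bounded $v$. So $\mathcal O_{f,m}$ is open in $\mathcal U$. The countable intersection $\bigcap_{f,m}\mathcal O_{f,m}$ is therefore residual in $\mathcal N$, and its members are admissible.
\end{proof}

\section{Existence Results}\label{s:ex}

Apart from the examples, throughout this section $X$ is a separable reflexive space with an admissible norm, $\dim X\ge3$, and $A$ is $m$-accretive. We put $D=\overline{\ran A}$ and
\[
R=R(A)=\{d\in X:\ \ip{a}{Jd}\le0\ \text{ for all } a\in\ran A\}.
\]
The recession condition is $R(A)=\{0\}$. Observe that $D=\{0\}$ only if $A\equiv0$.

When $0\in D$, let $C$ be the closure of $\bigcup_{t>0}tD$. This is a closed convex cone, and the behavior of $A$ at infinity is recorded by the map
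\[
Q=I-P_C .
\]

\begin{lemma}\label{l:Q}
Let $0\in D$.
\begin{itemize}
\item[(i)] $Qz=x$ if and only if $x\in R$, $z-x\in C$ and $\ip{z-x}{Jx}=0$. In particular,
\begin{equation}\label{hom}
Q\big(sQz+t(z-Qz)\big)=sQz\qquad(s,t\ge0).
\end{equation}
\item[(ii)] $Q$ is a nonexpansive retraction of $X$ onto $R$, $Q^{-1}(0)=C$, and $R$ is a closed convex cone.
\item[(iii)] Let $(x_n)$ be an approximate solution sequence with $\|x_n\|\to\infty$, and let $u_n=x_n/\|x_n\|\wto u$. Then $u\in R$ and
\begin{equation}\label{star}
\limsup_n\big(\|u_n-Qz\|-\|u_n-z\|\big)\le0\qquad(z\in X).
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) is \eqref{proj} for a cone. It shows that $Q$ retracts $X$ onto $R$ and that $Q^{-1}(0)=C$.

By Proposition~\ref{p:Reich} for the operator $tA$, the map $Q_t=I-P_{tD}$ is the pointwise limit, as $\lambda\to\infty$, of the nonexpansive maps $z\mapsto G_{t\lambda}(\lambda z)/\lambda$. The sets $tD$ increase with $t$ and their union is dense in $C$, so $Q_tz\to Qz$ as $t\to\infty$. Thus $Q$ is nonexpansive. Its fixed point set $R$ is convex because the norm is strictly convex. This proves (ii).

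For (iii), let $\rho_n=\|x_n\|$ and $a_n\in Ax_n$ with $a_n\to0$. We have
\[
\|x_n-G_{t\rho_n}(\rho_nz)\|\le\|x_n+t\rho_na_n-\rho_nz\| .
\]
Dividing by $\rho_n$ gives \eqref{star} with $Q_t$ in place of $Q$, and we let $t\to\infty$.

If the norm has the Opial property, \eqref{star} with $z=u$ yields $Qu=u$, so $u\in R$. Suppose instead that it is uniformly convex, and put $H_\lambda z=G_\lambda(\lambda z)/\lambda$. Then $H_\lambda(x_n/\lambda+a_n)=x_n/\lambda$. For $\rho_n>\lambda$ it follows that $\|x_n/\lambda-H_\lambda u_n\|\le\rho_n/\lambda-1+\|a_n\|$. Hence
\[
1-\|a_n\|\le\ip{H_\lambda u_n}{j(u_n)}\le\|H_\lambda u_n\|\le1+\|H_\lambda0\| .
\]
Since $H_\lambda0\to0$, uniform convexity shows that $\limsup_n\|H_\lambda u_n-u_n\|\to0$ as $\lambda\to\infty$. By (D2), $H_\lambda u\to u$. Proposition~\ref{p:Reich} now gives $P_Du=0$, and $u\in R$ by \eqref{proj}.
\end{proof}

For the Hilbert norm, $R$ can be any closed convex cone. Ridges leave very few possibilities.

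\begin{proposition}\label{p:line}
If $0\in D$ and $A\not\equiv0$, then $R$ is contained in a line.
\end{proposition}
\begin{proof}
\emph{Step 1. If $f\in F$ takes both signs on $R$ and $0\ne Qz\in\ker f$, then $f(z)=0$.}

Write $x=Qz$ and $a=z-x$. By \eqref{hom} we may assume that $\|x\|=1$. Since $\|Q(nx+v)-nx\|\le\|v\|$, we can fix a free ultrafilter on $\N$ and define, as a weak limit along it,
\[
Lv=\lim_n\big(Q(nx+v)-nx\big).
\]
The map $L:X\to X$ is nonexpansive. We have $La=0$ by \eqref{hom}, and $Lb=b$ for $b\in R$ because $R$ is a convex cone.

Let $t\ge0$ and $y_n=nx+v$. By \eqref{hom}, $Q(y_n+\frac tnQy_n)=Qy_n+\frac tnQy_n$. As $\frac1nQy_n\to x$ in norm, we get $Q(y_n+tx)-Qy_n\to tx$. So $L(v+tx)=Lv+tx$. Since $v$ is arbitrary, this holds for all $t\in\R$.

Now let $v=v_1-v_2\in V\cap\ker f$ and $w=Lv_1-Lv_2$. Comparing $L(v_1+x/r)$ with $Lv_2$ gives
\[
\|x+rw\|\le\|x+rv\|\qquad(r\in\R).
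\]
Equality holds at $r=0$, so the derivatives there agree: $\ip{w}{j(x)}=\ip{v}{j(x)}$. Thus $\Delta(x,rw)\le\Delta(x,rv)$ for all $r$, and Lemma~\ref{l:use} shows that $f(w)=0$. By density, $f\circ L$ is constant on each translate of $\ker f$.

Since $f$ takes both signs on the cone $R$, there is $b\in R$ with $f(b)=f(a)$. Then
\[
f(z)=f(a)=f(b)=f(Lb)=f(La)=0 .
\]

From now on, assume that $R$ is not contained in a line.

\emph{Step 2. There is a path $z:[0,1]\to X\setminus(R\cup C)$ such that $Qz(0)$ and $Qz(1)$ are linearly independent.}

The closed cones $R$ and $C$ are nonzero and meet only at $0$. As $X\setminus\{0\}$ is connected, there is $z_0\notin R\cup C$. Put $x_0=Qz_0\ne0$ and $\varphi=j(x_0)$. Then $\varphi\le0$ on $C$ and $\varphi(z_0)=\|x_0\|>0$. Adding a large multiple of $x_0$ to a point of $R\setminus\R x_0$, we find $x_1\in R\setminus\R x_0$ with $\varphi(x_1)>0$.

Since $\dim X\ge3$, there is $z_1\notin\operatorname{span}\{x_0,x_1\}$ so close to $z_0$ that $[z_0,z_1]\subseteq\{\varphi>0\}\setminus R$. The segment $[z_1,x_1]$ lies in $\{\varphi>0\}$ and misses $\R x_0$. Let $y$ be its first point in $R$, so that $Qy=y\notin\R x_0$. The polygonal path from $z_0$ through $z_1$, stopped shortly before $y$, has the required properties.

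\emph{Step 3. The contradiction.}

Put $x(t)=Qz(t)\ne0$, and let $t_0<1$ be the largest $t$ with $x(t)\in\R x(0)$. The vector $z(t_0)-x(t_0)$ is nonzero and is annihilated by $Jx(t_0)$, so $z(t_0)\notin\R x(t_0)$. Choose $f_0\in X^*$ with $f_0(x(t_0))=0$ and $f_0(z(t_0))=1$, and then $t_1>t_0$ with $f_0(z(t))>\frac12$ on $[t_0,t_1]$.

The vectors $x(t_0)$ and $x(t_1)$ are linearly independent, and $f_0$ vanishes at the first. Hence there is $f\in F$, as close to $f_0$ as we wish, with $f(x(t_0))f(x(t_1))<0$. We may assume that $f(z(t))>0$ on $[t_0,t_1]$. This $f$ takes both signs on $R$, and $f(x(t))=0$ for some $t\in(t_0,t_1)$. This contradicts Step 1.
\end{proof}

We come to the main result, which says that the compactness condition holds automatically, and in the norm topology.

\begin{theorem}\label{t:main}
Let $A\not\equiv0$, and let $(x_n)$ be an approximate solution sequence with $\|x_n\|\to\infty$. Then $R(A)$ is a ray or a line, and
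\[
\dist\big(x_n/\|x_n\|,\,R(A)\big)\to0 .
\]
\end{theorem}
\begin{proof}
Here $0\in D$. Let $a_n\in Ax_n$ with $a_n\to0$, and put $\rho_n=\|x_n\|$ and $u_n=x_n/\rho_n$. By Proposition~\ref{p:line}, it is enough to show that every subsequence of $(u_n)$ has a further subsequence converging in norm to a point of $R$. We may assume that $u_n\wto u$ and $\|u_n-u\|\to\delta$. By Lemma~\ref{l:Q}, $u\in R$. Suppose that $\delta>0$.

\emph{Case 1: $R\ne\{0\}$.} Choose a unit vector $d\in R$ with $u=sd$, $s\ge0$, and put $\varphi=j(d)$. Since $J$ is onto, the polar cone of $C$ is $J(R)\subseteq\R\varphi$. By the bipolar theorem $\ker\varphi\subseteq C$. Lemma~\ref{l:Q}(i) now gives $Q(td+y)=td$ for $t\ge0$ and $y\in\ker\varphi$.

Put $e_n=(u_n-u)/\delta$, so that $e_n\wto0$ and $\|e_n\|\to1$. Applying \eqref{star} to $z=(s+\delta t)d+\delta y$, we obtain
\begin{equation}\label{orth}
\limsup_n\big(\|e_n-td\|-\|e_n-td-y\|\big)\le0\qquad(t\ge0,\ y\in\ker\varphi).
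\end{equation}
The case $t=0$ and Lemma~\ref{l:UG}(iii) show that $\ip{y}{j(e_n)}\to0$ for all $y\in\ker\varphi$.

Choose $f\in F\setminus\R\varphi$ with $f(d)\ne0$, and then $v\in V\cap\ker f$ with $\varphi(v)=-1$. Thus $d+v\in\ker\varphi$. For every $r>0$,
\[
\Delta(e_n,-rd)-\Delta(e_n,rv)=\|e_n-rd\|-\|e_n+rv\|+r\ip{d+v}{j(e_n)} .
\]
By \eqref{orth} with $t=r$ and $y=-r(d+v)$, the upper limit of this expression is at most zero. This contradicts Lemma~\ref{l:use} with $w=-d$.

\emph{Case 2: $R=\{0\}$.} Now $u_n\wto0$ and $Q\equiv0$. By \eqref{star} and Lemma~\ref{l:UG}(iii), $j(u_n)\wto0$. Put $T=G_1$. Fix $z\in X$ and $r>0$, and set
\[
y_n=r\big(T(z+u_n/r)-Tz\big),\qquad\text{so that }\|y_n\|\le1 .
\]
We claim that
\begin{equation}\label{yn}
\|y_n\|\to1,\qquad j(y_n)\wto0,\qquad y_n\wto0 .
\end{equation}
Since $x_n=T(x_n+a_n)$, Lemma~\ref{l:UG}(i) and $j(u_n)\wto0$ give
\[
\|x_n-Tz-y_n/r\|\le\|(\rho_n-1/r)u_n-z\|+\|a_n\|=\rho_n-1/r+o(1).
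\]
Applying $j(u_n)$ to the vector on the left, we find that $\ip{y_n}{j(u_n)}\to1$. Hence $\|y_n\|\to1$, and $\liminf_n\|y_n+y\|\ge1$ for every $y\in X$. By Lemma~\ref{l:UG}(iii), $j(y_n)\wto0$. If the norm has the Opial property, the same inequality excludes nonzero weak cluster points of $(y_n)$. If it is uniformly convex, then $\ip{y_n}{j(u_n)}\to1$ implies $y_n-u_n\to0$. This proves \eqref{yn}.

Let $f\in F$, $v\in V\cap\ker f$ and $w=Tz-T(z-v)$. Suppose that $f(w)\ne0$. Take $r$ from Lemma~\ref{l:use} and form $(y_n)$ with this $r$. Then
\[
\|y_n+rw\|=r\|T(z+u_n/r)-T(z-v)\|\le\|u_n+rv\| .
\]
In view of \eqref{yn} and $j(u_n)\wto0$, this says that $\Delta(y_n,rw)\le\Delta(u_n,rv)+o(1)$, contrary to Lemma~\ref{l:use}. So $f(w)=0$.

By density, $f\circ T$ is constant on each translate of $\ker f$. As $T$ is nonexpansive,
\[
|f(Tz-Tz')|\le\|f\|\dist(z-z',\ker f)=|f(z-z')|\qquad(z,z'\in X).
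\]
This inequality extends from $F$ to all $f\in X^*$. Therefore $Tz-Tz'\in\R(z-z')$ for all $z,z'$. Write $Tz-T0=\kappa(z)z$ for $z\ne0$. Then $\kappa(z)=\kappa(z')$ whenever $z$ and $z'$ are linearly independent, so $\kappa$ is constant. Since $Tx_n-x_n\to0$ and $\|x_n\|\to\infty$, we get $\kappa=1$ and $T0=0$. Thus $G_1=I$ and $A\equiv0$, a contradiction.

In both cases we have a contradiction, so $\delta=0$.
\end{proof}

The recession condition now characterizes solvability. Put $g(x)=\dist(0,Ax)$, with $g(x)=+\infty$ if $Ax=\emptyset$.

\begin{theorem}\label{t:ex}
The following are equivalent.
\begin{itemize}
\item[(i)] $R(A)=\{0\}$.
\item[(ii)] $A^{-1}(0)$ is nonempty and bounded.
\item[(iii)] $A^{-1}(0)$ is nonempty and $(A^{-1}(0))^\infty_\sigma=\{0\}$.
\item[(iv)] $0$ is an interior point of $\ran A$.
\item[(v)] $g^{\sigma g}(d)>g^{\sigma g}(0)$ for every $d\ne0$.
\end{itemize}
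\end{theorem}
\begin{proof}
For $z\in X$, put $y_\lambda(z)=G_\lambda(\lambda z)$. By Proposition~\ref{p:Reich},
\begin{equation}\label{ylam}
Ay_\lambda(z)\ni z-y_\lambda(z)/\lambda\to P_Dz\qquad(\lambda\to\infty).
\end{equation}

Suppose first that $0\notin D$, and let $d=-P_D0\ne0$. Then (ii)--(iv) fail, and (i) fails because $d\in R$ by \eqref{proj}. By \eqref{ylam} with $z=0$, we have $g^{\sigma g}(d)\le\|d\|=\inf g$, so (v) fails.

Suppose next that $0\in D$ and $0\ne d\in R$. Clearly (i) and (iv) fail. As $P_Dd=0$, \eqref{ylam} with $z=d$ gives $g^{\sigma g}(d)=0$, so (v) fails. If $0\in Ap$, then $\|G_1(p+d)-p\|\le\|d\|$. Also $\ip{G_1(p+d)-p}{Jd}\ge\|d\|^2$, because $p+d-G_1(p+d)\in\ran A$. Strict convexity yields $G_1(p+d)=p+d$. The same applies to all positive multiples of $d$. So $A^{-1}(0)$ is empty or contains a ray, and (ii) and (iii) fail.

There remains the case $0\in D$ and $R=\{0\}$, in which $A\not\equiv0$. By Theorem~\ref{t:main}, there is $\varepsilon>0$ such that $\{g<\varepsilon\}$ is bounded. This gives (v). Since $0\in D$, reflexivity and (D1) give (ii) and (iii). Finally, let $\|b\|<\varepsilon/2$. Then $\|P_Db\|\le2\|b\|<\varepsilon$, so $y_\lambda(b)$ stays bounded as $\lambda\to\infty$, by \eqref{ylam}. Hence $(y_n(b))_n$ is a bounded approximate solution sequence for $A-b$, and $b\in\ran A$ by (D1). This proves (iv).
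\end{proof}

Condition (v) is the asymptotic hypothesis of the minimization theorem \cite[Theorem 3]{FHS}, here with no compactness or semicontinuity assumption. For equilibrium problems we obtain the conclusion of Theorem~\ref{t:FHS} from its recession hypothesis alone.

\begin{corollary}
Let $A:X\to X$ be $m$-accretive and let $\psi(x,y)=\ip{Ax}{J(y-x)}$. Then $S(\psi,X)$ is nonempty and bounded if and only if for each $d\ne0$ there is $y$ with $\psi(y,y+d)>0$. In particular, this holds if $R^E_\sigma\subseteq\{0\}$.
\end{corollary}
\begin{proof}
Since $\psi(x,x-Ax)=-\|Ax\|^2$, we have $S(\psi,X)=A^{-1}(0)$. The stated condition is $R(A)=\{0\}$, so Theorem~\ref{t:ex} applies. If $d\in R(A)$ and $y\in X$, then $-\psi(y+td,y)=t\ip{A(y+td)}{Jd}\le0$ for $t>0$, and $(y+td)/t\to d$. Thus $R(A)\subseteq R^E_\sigma$.
\end{proof}

We can also describe the right-hand sides $b$ for which $b\in Ax$ is solvable.

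\begin{corollary}
If $A$ is not constant, then either $D$ is a closed hyperplane, or $D$ has nonempty interior, $\operatorname{int}D\subseteq\ran A$, and $D$ has exactly one supporting hyperplane at each boundary point.
\end{corollary}
\begin{proof}
The normal cone of $D$ at $b\in D$ is $J(R(A-b))$. By Proposition~\ref{p:line} it lies in a line. By Theorem~\ref{t:ex} it is trivial only if $b\in\operatorname{int}\ran A$.

Suppose that $D$ is a proper subset of a closed hyperplane. The Bishop--Phelps theorem, applied inside that hyperplane, then gives a normal cone of dimension at least two, which is impossible. Suppose that $D$ lies in no closed hyperplane. Fix $b_0\in D$ and let $(b_k)_{k\ge1}$ be dense in $\{b\in D:\|b-b_0\|\le1\}$. A functional that attains its maximum over $D$ at $\sum_{k\ge1}2^{-k}b_k$ is constant on $D$, and hence zero. So this point is interior to $D$, and the assertions follow from the first paragraph.
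\end{proof}

The following examples show that the choice of norm, the accretive structure and the absence of constraints all matter.

\begin{example}\label{e:neg}
(i) On $\ell_2$ with its usual norm, $Ax=(2^{-k}(x_k-1))_k$ is $m$-accretive and has dense range. Thus $R(A)=\{0\}$, but $A$ has no zero.

(ii) Let $X$ be any infinite dimensional separable reflexive space. Take a biorthogonal system $(e_k,e_k^*)$ such that the $e_k^*$ have norm one and separate points. The Lipschitz convex function $h(x)=\sum_k2^{-k}|e_k^*(x)-k|$ satisfies $h^{\sigma g}(d)=+\infty$ for all $d\ne0$. Its infimum is zero and is not attained. No renorming changes these facts.
\end{example}

\begin{example}\label{e:cone}
In any Banach space of dimension at least two, choose $d$ and $\varphi$ with $\|d\|=\|\varphi\|=\varphi(d)=1$. Write $s=\varphi(x)$ and put
\[
K=\{x:\ s\ge1,\ \|x-sd\|\le s/2\},\qquad Tx=(1-s^{-2})x+s^{-2}(2sd).
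\]
The set $K$ is closed and convex, and $T(K)\subseteq K$. The derivative $T'(x)h=(1-s^{-2})h+2s^{-3}\varphi(h)(x-sd)$ has norm at most one on $K$, so $T$ is nonexpansive. Since $\|x-Tx\|\le3/(2s)$, every sequence tending to infinity in $K$ consists of approximate fixed points. So no norm makes Theorem~\ref{t:main} true for maps defined only on a convex subset. In a normed plane, $K$ is a nonexpansive retract of the whole space \cite{Ka}. Hence the assumption $\dim X\ge3$ is also needed.
\end{example}

\section{Application in Fixed Point Theory}\label{s:app}

We say that a sequence or curve $(x_t)$ \emph{escapes in the direction} $d$ if $\|x_t\|\to\infty$ and $x_t/\|x_t\|\to d$ in norm.

\begin{theorem}\label{t:DW}
Let $X$ be a separable reflexive space with an admissible norm and $\dim X\ge3$. If $T:X\to X$ is nonexpansive and has no fixed point, then there is a unit vector $d$ such that every orbit $(T^nx)$ escapes in the direction $d$.
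\end{theorem}
\begin{proof}
Two orbits stay a bounded distance apart, so we fix one $x$. Put $A=I-T$ and $D=\overline{\ran A}$. The vector $(x-T^nx)/n$ is an average of points of $\ran A$, so it belongs to $D$. For every $p$ we have $\|x-T^nx\|\le2\|x-p\|+n\|Ap\|$. Thus these vectors minimize the norm on $D$, and, as in \cite{Pa},
\[
(x-T^nx)/n\to P_D0 .
\]
If $0\notin D$, the theorem holds with $d=-P_D0/\|P_D0\|$.

Let $0\in D$. Then $M_m=\max_{i\le m}\|x-T^ix\|$ is $o(m)$. An orbit need not be an approximate solution sequence, but we show that it is close to one. Let $z=T^nx$, $z_i=T^iz$ and $y=G_\lambda z$, so that $(1+\lambda)y=z+\lambda Ty$. For $0\le i<m$ we have $\|z-z_{i+1}\|\le M_m$, and therefore
\[
(1+\lambda)\|y-z_{i+1}\|\le M_m+\lambda\|y-z_i\| .
\]
It follows that $\|y-z\|\le2M_m+\lambda(\|y-z_i\|-\|y-z_{i+1}\|)$. Averaging over $i$ gives
\begin{equation}\label{near}
\|G_\lambda T^nx-T^nx\|\le(2+\lambda/m)M_m\qquad(n\ge0,\ m\ge1,\ \lambda>0).
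\end{equation}
If the orbit were bounded, letting $m\to\infty$ would show that $(G_kx)_k$ is bounded. Since $AG_kx=(x-G_kx)/k$, (D1) would then give a fixed point. So the orbit is unbounded.

Consider any subsequence with $\rho_k=\|T^{n_k}x\|\to\infty$, and put $y_k=G_{\rho_k}T^{n_k}x$. By \eqref{near} and $M_m=o(m)$,
\[
Ay_k=(T^{n_k}x-y_k)/\rho_k\to0 .
\]
Theorem~\ref{t:main} applies to $(y_k)$. Hence $R(A)$ lies in a line, and a further subsequence of $T^{n_k}x/\rho_k$ converges in norm to a unit vector of $R(A)$.

Let $d$ be one limit obtained in this way, and put $\varphi=j(d)$. Since $d\in R(A)$, the sequence $\varphi(T^nx)$ is nondecreasing. It tends to infinity along a subsequence, and so along the whole sequence. Thus $\|T^nx\|\to\infty$. Moreover $-d\notin R(A)$, for otherwise $\varphi(T^nx)$ would be constant. So $R(A)$ is the ray spanned by $d$. Every subsequence of $T^nx/\|T^nx\|$ now has a further subsequence converging to $d$, which completes the proof.
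\end{proof}

For an unsolvable accretive problem, the standard methods of approximation all detect the same direction.

\begin{corollary}
Let $X$ be as in Theorem~\ref{t:DW}, and let $A$ be $m$-accretive with no zero. There is a unit vector $d$ such that the following escape in the direction $d$: the proximal iterates $(G_c^nx)_n$ for all $c>0$ and $x\in X$, the regularization paths $G_\lambda x$ as $\lambda\to\infty$, and every approximate solution sequence.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{t:DW} and its proof to $T=G_c$, noting that $\ran(I-G_c)=c\ran A$. If $0\notin D$, then $d$ is the direction of $-P_D0$, the paths are covered by Proposition~\ref{p:Reich}, and there are no approximate solution sequences.

If $0\in D$, then $R(A)$ is the ray spanned by $d$. Every approximate solution sequence tends to infinity by (D1), and so escapes in the direction $d$ by Theorem~\ref{t:main}. This covers the paths, because $AG_\lambda x\ni(x-G_\lambda x)/\lambda\to0$.
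\end{proof}

\begin{example}
Let $\pi(x)=x/\max\{1,\|x\|\}$. The map $I-\pi$ is nonexpansive: it vanishes on the unit ball, and outside the ball its derivative has norm at most $(1-1/\|x\|)+1/\|x\|=1$. Take a unit vector $b$, weights $c_k>0$ with sum one, and points $p_k$ that do not lie on a line. Then
\[
Tx=x+b-\sum_kc_k\,\pi(x-p_k)
\]
is nonexpansive. By strict convexity it has no fixed point, while $\|x-Tx\|\to0$ along the ray spanned by $b$. Its orbits therefore grow sublinearly. Since $b\in R(I-T)$, they escape in the direction $b$.
\end{example}

Finally, reflexivity is exactly the hypothesis needed.

\begin{theorem}
For a separable Banach space $X$ with $\dim X\ge3$, the following are equivalent.
\begin{itemize}
\item[(i)] $X$ is reflexive.
\item[(ii)] $X$ has an equivalent norm in which the orbits of each nonexpansive map $T:X\to X$ without fixed points escape in a common direction.
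\end{itemize}
If $X$ is superreflexive, the norms as in (ii) form a residual subset of $\mathcal N$.
\end{theorem}
\begin{proof}
In view of Theorems~\ref{t:norm} and \ref{t:DW}, only (ii)$\Rightarrow$(i) remains. We use the construction of Kohlberg and Neyman \cite{KN}. Let $X$ be nonreflexive, with any equivalent norm. By James' theorem, some $\varphi\in X^*$ of norm one does not attain its norm. Choose unit vectors $e_k$ with $\sum_k(1-\varphi(e_k))\le1$. Let $c:[0,\infty)\to X$ be the piecewise linear curve with $c(0)=0$ and $c(n)=e_1+\dots+e_n$. It is $1$-Lipschitz, and
\[
t-1\le\varphi(c(t))\le\|c(t)\|\le t .
\]
The map $Tx=c(|\varphi(x)|+2)$ is nonexpansive and satisfies $\varphi(Tx)\ge\varphi(x)+1$. So it has no fixed point, and $\varphi(T^nx)/\|T^nx\|\to1$. If $T^nx/\|T^nx\|$ converged, $\varphi$ would attain its norm at the limit.
\end{proof}

\begin{remark}
We do not know whether the norms in (ii) are dense in $\mathcal N$ when $X$ is reflexive but not superreflexive. Our construction assigns a separate scale to each ridge, so it also leaves the nonseparable case open.
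\end{remark}

\end{document}
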